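# Economies of Scope in Multi-item Profit Maximization: Cost-Plus Pricing, Lotteries, and Thin Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who faces an additive buyer with independent item values and whose production cost is an arbitrary monotone function of the bundle sold. When the cost is additive, simple mechanisms are known to earn a constant fraction of the optimal profit. We determine exactly which cost functions admit a positive guarantee. If no bundle is cheaper to produce than its items are separately, simple cost-plus pricing loses a factor of $O(\log m)$ on $m$ items, and this is tight. For every other cost function, no mechanism class of finite pseudo-dimension guarantees any positive fraction of the optimal profit. Two items and a flat shipping cost already suffice. The loss is governed by the profit margin. For every monotone cost and any number of items, cost-plus pricing is within a factor $34+4\ln(1/\mu)$ of every mechanism with margin $\mu$. As $\mu\to0$, no class of bounded pseudo-dimension improves on this by more than an absolute constant.

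## 1 Introduction

A seller who learns a mechanism from samples needs two things from the class she searches. It must be simple enough that profit on the samples predicts future profit, and it must contain a mechanism whose profit is close to optimal.

Balcan, Sandholm, and Vitercik [4] established the first property for a wide range of pricing, auction, and lottery classes. Their model allows a general production cost, so the cost of a bundle need not be the sum of the costs of its items. The support for the second property is a line of theorems showing that simple mechanisms are approximately optimal when item values are independent [2, 19, 22, 27]. Those theorems concern revenue, and their extensions to profit assume additive costs [11, 14, 23].

Many costs are not additive: one delivery carries several items, and one machine setup serves a whole order. This leaves the following question.

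*For which production costs can a mechanism class of finite pseudo-dimension guarantee a positive fraction of the optimal profit from a buyer with independent item values?*

We answer this question for every monotone cost function. Where the answer is negative, we find the best possible guarantee in terms of the profit margin.

### 1.1 Our contributions

Table 1 collects our bounds.

**A characterization of the cost functions.** A cost function has *economies of scope* if some bundle costs less than its items do separately. For every such cost function, every class of finite pseudo-dimension earns an arbitrarily small fraction of the optimal profit on some product distribution. This covers every delineable class in the sense of [4]. The same holds for deterministic mechanisms and for menus of bounded length. With two items and a fixed cost, the gap between lotteries and bounded menus persists even for regular values. Without economies of scope, the worst-case loss is $\Theta(\log m)$.

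**A guarantee for every cost function.** A mechanism's *margin* is its expected profit divided by its expected revenue. We consider three pricing rules: a proportional markup over cost, cost plus an entry fee, and a menu of single items. The best of these is within a factor $34+4\ln(1/\mu)$ of any mechanism with margin $\mu$. The bound does not depend on the number of items, the cost function, or the range of the values. These rules are delineable, so the seller can learn them without knowing $\mu$.

The main difficulty is that value minus cost need not be subadditive, so the usual concentration arguments fail. We show that the surplus does concentrate once the cost is multiplied by four and the values are truncated. Proportional markups then recover the surplus lost by inflating the cost.

| Cost function | Our bounds | Prior bounds |
|---|---|---|
| Additive | Not improved | Constant [23] |
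| No economies of scope | $\Theta(\log m)$ in the worst case (Theorem 3.6) | N/A |
| Any cost with economies of scope | Unbounded for every class of finite pseudo-dimension (Theorem 4.4) | N/A |
| Monotone, against mechanisms with margin $\mu$ | $\Theta(\log(1/\mu))$ as $\mu\to0$ (Theorems 3.2, 4.4, 5.2) | N/A |

*Table 1: The factor lost by simple mechanisms, for one additive buyer with $m$ independent item values.*

### 1.2 Related research

#### 1.2.1 Sample-based mechanism design

Morgenstern and Roughgarden [24] proposed pseudo-dimension as a measure of a mechanism class's simplicity. They later showed that the multi-item classes known to approximate optimal revenue are simple in this sense [25]. Balcan, Sandholm, and Vitercik [4] bounded the pseudo-dimension of any class whose profit is piecewise linear in its parameters. We bound how much profit such a class can guarantee.

#### 1.2.2 Approximation guarantees

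With zero cost and independent values, selling two items separately earns half of the optimal revenue [19]. For any number of items, the better of separate sales and bundling earns a constant fraction [2], and this extends to subadditive buyers [27]. Our upper bound uses the core-tail decomposition of [2, 22] and treats the buyer's favorite item as in [10]. It also integrates over scaled prices, an idea from [3, 13], and uses the van den Berg–Kesten inequality [6].

With correlated values, lotteries can earn unboundedly more than deterministic mechanisms [9, 20]. From those constructions we borrow the use of buyer types at geometrically spaced scales, with one lottery per type.

#### 1.2.3 Production costs

The term "economies of scope" is due to Panzar and Willig [26]. Armstrong [1] studied selling at cost plus an entry fee, and Bergemann, Heumann, and Morris [7] studied constant markups for one-dimensional types. Blum et al. [8] gave logarithmic guarantees when each item has an increasing marginal cost. Our lotteries screen buyers by degrading the product, as in Deneckere and McAfee [16]. Section 6 discusses the closest results in more detail.

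## 2 Preliminaries and notation

There are $m$ items and one buyer with values $v\in\mathbb R^m_{\ge0}$. His value for a bundle $S\subseteq[m]$ is $v(S)=\sum_{i\in S}v_i$. The vector $v$ is drawn from a product distribution $\mathcal D$.

Producing $S$ costs $c(S)$, where $c(\emptyset)=0$ and $c(S)\le c(T)$ whenever $S\subseteq T$. We write $c_i=c(\{i\})$. The cost has *economies of scope* if $c(S)<\sum_{i\in S}c_i$ for some $S$. A *fixed cost* takes the same positive value on all nonempty bundles.

A *lottery* is a distribution over bundles, and its *surplus* at $v$ is the expectation of $v(S)-c(S)$. We define
$$W_\rho(v)=\max_{S\subseteq[m]}\{v(S)-\rho\, c(S)\},\qquad W=W_1 .$$
These functions are nonnegative and nondecreasing in $v$.

A *mechanism* $M$ is a menu of priced lotteries, together with a measurable choice of a utility-maximizing entry for each $v$. The buyer may always take nothing and pay nothing. The mechanism is *deterministic* if each lottery is a single bundle.

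The *profit of an entry* is its price minus its expected cost. For the entry chosen at $v$, let $\mathrm{profit}_M(v)$ be its profit, $u(v)\ge0$ the buyer's utility, and $x_i(v)$ the probability that he receives item $i$. Profit and utility add up to the surplus of the lottery, so
$$\mathrm{profit}_M(v)+u(v)\le W(v). \tag{1}$$

We write $\mathrm{profit}_{\mathcal D}(M)$, $\mathrm{rev}_{\mathcal D}(M)$, and $\mathrm{cost}_{\mathcal D}(M)$ for the expected profit, payment, and cost. The mechanism has *margin at least* $\mu\in(0,1]$ if $\mathrm{profit}_{\mathcal D}(M)\ge\mu\cdot\mathrm{rev}_{\mathcal D}(M)>0$.

**Definition 2.1.** A *cost-plus mechanism* has one of the following forms, with ties broken in the seller's favor.

1. *Proportional markup:* each bundle $S$ has price $\rho\,c(S)$, for some $\rho\ge1$.
2. *Entry fee:* each nonempty bundle $S$ has price $c(S)+f$, for some $f\ge0$.
3. *Single-item menu:* the buyer may buy at most one item, and item $i$ has some price $p_i\ge c_i$.

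Let $\mathrm{MARK}$, $\mathrm{FEE}$, and $\mathrm{ITEM}$ be the suprema of expected profit over these three families, and let $\mathrm{CP}$ be the largest of the three. A fee $f>0$ is paid exactly when $W(v)\ge f$. Hence
$$\Pr[W(v)\ge f]\le \mathrm{FEE}/f\quad\text{for all }f>0. \tag{2}$$

The *pseudo-dimension* of a class $\mathcal M$ is the VC dimension of the family of sets $\{(v,z):\mathrm{profit}_M(v)>z\}$, for $M\in\mathcal M$.

## 3 Approximation guarantees

### 3.1 The effect of a fixed cost

We begin with an example showing that no unconditional guarantee is possible for bounded menus.

**Example 3.1.** Let $R>a\ge6$. There are two items and a fixed cost $C=R^2$. Let $\xi-a$ be exponential with mean one. Independently, let $\zeta$ have density proportional to $e^{\zeta}\zeta^{-2}$ on $[a,R]$. The values are
$$v_1=\xi^2,\qquad v_2=C-\zeta^2 .$$

Put $y=\xi-\zeta$. Then $W>0$ exactly when $y>0$. On this event, $(\zeta,y)$ has density $Z\zeta^{-2}e^{-y}$ for a constant $Z$, and $W=y(2\zeta+y)\le\zeta(2y+y^2)$. Therefore
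$$\Pr[W\ge f]\le Z\int_0^\infty e^{-y}\,\frac{2y+y^2}{f}\,dy=\frac{4Z}{f}.$$
By (1), an entry with profit $f$ sells only when $W\ge f$. So any menu with $\ell$ entries earns at most $4\ell Z$.

Now offer, for every $\beta\in(0,1]$, item 2 with certainty and item 1 with probability $1-\beta$, at price $C+1/\beta$. The buyer's utility is $\xi^2-\zeta^2-\beta\xi^2-1/\beta$. It is maximized at $\beta=1/\xi$, where it equals $\xi^2-\zeta^2-2\xi$. This is positive when $y\ge2$, and the profit is then $\xi\ge\zeta$. Thus this menu earns at least $Ze^{-2}\ln(R/a)$. Its advantage over every $\ell$-entry menu grows without bound as $R\to\infty$.

Both marginals in the example are regular. The density of $\zeta^2$ is proportional to $e^{\sqrt z}z^{-3/2}$, which is log-concave for $z\ge36$, so $v_2$ has a monotone hazard rate. The virtual value of $v_1$ is $z-2\sqrt z$, whose slope is at least $1-1/a$. The gap is therefore unbounded for $\alpha$-strongly regular values [15], for every $\alpha<1$.

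The remaining case $\alpha=1$ is that of monotone hazard rates, and there the gap under a fixed cost is at most $e$. Indeed, monotone hazard rates are preserved by independent sums [5], so $W$ conditioned on $W>0$ has one. A posted price then extracts a $1/e$ fraction of its mean [17].

### 3.2 General theorem for cost-plus pricing

The lotteries in Example 3.1 have a margin that tends to zero. Our main theorem shows that this is necessary for a large gap.

**Theorem 3.2.** *For every monotone cost function, product distribution $\mathcal D$, mechanism $M$, and $\gamma\in(0,1]$,*
$$\mathrm{profit}_{\mathcal D}(M)-\gamma\cdot\mathrm{cost}_{\mathcal D}(M)\le 7\,\mathrm{ITEM}+6\,\mathrm{FEE}+2\ln(3/\gamma)\,\mathrm{MARK}. \tag{3}$$
*In particular, if $M$ has margin at least $\mu$, then $\mathrm{profit}_{\mathcal D}(M)\le(34+4\ln(1/\mu))\,\mathrm{CP}$.*

Inequality (3) also has a reading that does not involve margins. Cost-plus pricing is within a factor $13+2\ln(3/\gamma)$ of the optimal mechanism of a seller whose costs are $1+\gamma$ times as large.

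The theorem follows from three lemmas, one for each family. The first bounds what any mechanism can extract from unusually valuable items. Its proof follows standard lines and is in Appendix A.

**Lemma 3.3.** *Fix $b_i,\theta_i\ge0$ and $\alpha>0$. Let $z_i=v_i-b_i$ and $H=\{i:z_i>\theta_i\}$. Suppose that $\Pr[H=\emptyset]\ge1/2$, and that $b_i+p-c_i\ge\alpha p$ for all $i$ and all $p>\theta_i$. Then for every mechanism there is a function $Y\ge0$ such that*
$$\sum_{i\in H}z_ix_i(v)-u(v)\le Y(v)\ \text{ for all } v,\qquad \mathbb E[Y(v)]\le\frac{7}{2\alpha}\,\mathrm{ITEM}.$$

The second lemma bounds the surplus that disappears when the cost is inflated.

**Lemma 3.4.** *For $\gamma\in(0,1]$, we have $\mathbb E[W_{1+\gamma}(v)-W_4(v)]\le\ln(3/\gamma)\,\mathrm{MARK}$.*

*Proof.* Let $S_\rho$ be the bundle bought under the proportional markup $\rho$. Then $(\rho-1)\,\mathbb E[c(S_\rho)]\le\mathrm{MARK}$. For fixed $v$, the function $\rho\mapsto W_\rho(v)$ is continuous and piecewise linear, with slope $-c(S_\rho)$ away from its breakpoints. Hence
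$$\mathbb E[W_{1+\gamma}(v)-W_4(v)]=\int_{1+\gamma}^4\mathbb E[c(S_\rho)]\,d\rho\le\int_{1+\gamma}^4\frac{\mathrm{MARK}}{\rho-1}\,d\rho. \qquad\square$$

The third lemma takes the place of subadditivity.

**Lemma 3.5.** *Let $\tau\ge0$, and let $w$ have independent coordinates with $0\le w_i\le2c_i+\tau$. For every $s>0$,*
$$\Pr[W_4(w)\ge\tau+2s]\le\Pr[W(w)\ge s]^2 .$$

*Proof.* Call a bundle $T$ *good* for $w$ if $w(T)-c(T)\ge s$. Suppose that $w(S)-4c(S)\ge\tau+2s$. By monotonicity, each item of $S$ has value at most $2c(S)+\tau$. Split $S$ into $S_1$ and $S_2$ by adding its items one at a time to the part of lower value. The two values then differ by at most $2c(S)+\tau$. So for $j=1,2$,
$$w(S_j)\ge\frac{w(S)-2c(S)-\tau}{2}\ge c(S)+s\ge c(S_j)+s .$$
Thus there are two disjoint good bundles.

It remains to show that this event has probability at most $\Pr[W(w)\ge s]^2$. This is a case of the van den Berg–Kesten inequality [6], and we include the standard argument. Let $w'$ be an independent copy of $w$. Let $E_k$ be the event that there are disjoint bundles $S_1,S_2$ with $S_1$ good for $w$ and $S_2$ good for $(w'_1,\dots,w'_k,w_{k+1},\dots,w_m)$. We wish to bound $\Pr[E_0]$, and by independence $\Pr[E_m]\le\Pr[W(w)\ge s]^2$.

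Condition on all variables except $w_k$ and $w'_k$. Separating the pairs with $k\notin S_2$ from those with $k\in S_2$ gives upward-closed sets $A,B\subseteq\mathbb R$ such that
$$E_{k-1}=\{w_k\in A\}\cup\{w_k\in B\},\qquad E_k=\{w_k\in A\}\cup\{w'_k\in B\}.$$
One of $A$ and $B$ contains the other. So the probability of $E_{k-1}$ is the larger of $\Pr[w_k\in A]$ and $\Pr[w_k\in B]$, which is at most the probability of $E_k$. Hence $\Pr[E_0]\le\Pr[E_m]$. $\square$

*Proof of Theorem 3.2.* Let $X=\max_i(v_i-2c_i)^+$, and let $\tau\ge0$ be a median of $X$. Since $W\ge X$, (2) gives $\tau\le2\,\mathrm{FEE}$.

Apply Lemma 3.3 with $b_i=0$, $\theta_i=2c_i+\tau$, and $\alpha=1/2$. Its hypotheses hold because $H=\emptyset$ exactly when $X\le\tau$, and because $p-c_i\ge p/2$ for $p>2c_i$.

Form $w$ from $v$ by replacing each coordinate $i\in H$ with an independent draw of $v_i$ conditioned on $v_i\le\theta_i$. Then $w\le v$, and $w$ has the law of $v$ conditioned on $H=\emptyset$. In particular, its coordinates are independent, and $\mathbb E[g(w)]\le2\,\mathbb E[g(v)]$ for every $g\ge0$.

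Let $S$ be the random bundle that $M$ allocates at $v$. The payment minus $1+\gamma$ times the expected cost is
$$\mathbb E_S\big[v(S\setminus H)-(1+\gamma)c(S)\big]+\sum_{i\in H}v_ix_i(v)-u(v)\ \le\ W_{1+\gamma}(w)+Y(v).$$
Taking expectations, the left side of (3) is at most
$$7\,\mathrm{ITEM}+\mathbb E[W_{1+\gamma}(w)-W_4(w)]+\mathbb E[W_4(w)].$$
By Lemma 3.4, the middle term is at most $2\ln(3/\gamma)\,\mathrm{MARK}$. By Lemma 3.5, the inequality $W(w)\le W(v)$, and (2),
$$\mathbb E[W_4(w)]\le\tau+2\int_0^\infty\min\{1,\mathrm{FEE}/s\}^2\,ds=\tau+4\,\mathrm{FEE}\le6\,\mathrm{FEE}.$$
This proves (3).

If $M$ has margin at least $\mu$, then $\mu\cdot\mathrm{cost}_{\mathcal D}(M)\le\mathrm{profit}_{\mathcal D}(M)$. Taking $\gamma=\mu/2$ gives $\mathrm{profit}_{\mathcal D}(M)\le(26+4\ln(6/\mu))\,\mathrm{CP}$, and $26+4\ln6<34$. $\square$

### 3.3 Costs without economies of scope

Without economies of scope, no assumption on the margin is needed. The proof is in Appendix A.

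**Theorem 3.6.** *If $c$ has no economies of scope, then $\mathrm{profit}_{\mathcal D}(M)\le(6+\ln m)\,\mathrm{CP}$ for every product distribution $\mathcal D$ and mechanism $M$. Conversely, there are such cost functions and product distributions for which a lottery menu earns $\Omega(\log m)$ times as much as any deterministic mechanism.*

## 4 Lower bounds under economies of scope

### 4.1 General structure of the hard distributions

For a vector $v$ with $W(v)>0$, define the *share* that $M$ extracts as
$$\phi_M(v)=\frac{\max\{\mathrm{profit}_M(v),0\}}{W(v)}\in[0,1].$$

Only buyers with $W(v)>0$ can generate profit, and conditioning on this event can make independent values highly correlated. The next definition describes sets of vectors that can be isolated in this way.

**Definition 4.1.** Vectors $v^1,\dots,v^K$ with $W(v^k)>0$ are *separated* if:

1. there is a coordinate in which they are pairwise distinct; and
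2. there is a function $h(v)=\sum_ih_i(v_i)$ on the grid $\prod_i\{v^1_i,\dots,v^K_i\}$ that is zero at each $v^k$ and positive at every other grid point $v$ with $W(v)>0$.

**Lemma 4.2.** *If $v^1,\dots,v^K$ are separated, then there are a product distribution $\mathcal D$ on the grid and a number $Z>0$ such that every mechanism $M$ satisfies*
$$\mathrm{profit}_{\mathcal D}(M)\le Z\Big(1+\sum_k\phi_M(v^k)\Big).$$
*If no entry of $M$ has negative profit, then also $\mathrm{profit}_{\mathcal D}(M)\ge Z\sum_k\phi_M(v^k)$.*

*Proof.* In coordinate $i$, give each grid value $z$ the weight $e^{-\Lambda h_i(z)}$. In the coordinate from condition 1, further divide the weight of $v_i^k$ by $W(v^k)$. Normalize each coordinate to obtain $\mathcal D$.

A grid point $v$ that agrees with $v^k$ in the distinguished coordinate has probability $\mathcal D(v)=Ze^{-\Lambda h(v)}/W(v^k)$, where $Z$ is the normalizing constant. Thus $\mathcal D(v^k)W(v^k)=Z$. At every other grid point, $\mathcal D(v)W(v)/Z\to0$ as $\Lambda\to\infty$. Choose $\Lambda$ so that these ratios sum to at most one. The upper bound follows from (1), and the lower bound follows by discarding the other grid points. $\square$

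A *ray of length $L$* is a sequence of value vectors $v^0+t_j\sigma$, for $j\in[L]$, such that $W(v^0)=0$, $W(v^0+t_j\sigma)=t_j>0$, and $t_{j+1}\ge2t_j$. A mechanism can do well at only a few points of a ray. A class of small pseudo-dimension cannot choose those points independently on many rays.

**Lemma 4.3.** *Let $\mathcal M$ have pseudo-dimension at most $d$. Given $K$ rays of length $L$, one can select a vector $v^k$ from the $k$-th ray, for each $k$, so that all $M\in\mathcal M$ satisfy*
$$\sum_k\phi_M(v^k)\le\frac{4K}{L}+d\log_2(KL^2+1).$$

*Proof.* We first show that any mechanism's shares along one ray sum to at most two. Consider only the points of the ray at which profit is positive. At such a point, write $\phi_j$ for the share and $\rho_jt_j$ for the buyer's utility. Then $\rho_j\ge0$, and $\rho_j+\phi_j\le1$ by (1).

The entry chosen at $t_j$ gives the buyer $v^0+t\sigma$ a utility $g(t)$ that is affine in $t$. We have $g(t_j)=\rho_jt_j$. Since $W(v^0)=0$, we also have $g(0)\le-\phi_jt_j$. So for $t\ge2t_j$,
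$$\frac{g(t)}{t}\ge\rho_j+\phi_j\Big(1-\frac{t_j}{t}\Big)\ge\rho_j+\frac{\phi_j}{2}.$$
The next point $j'$ with positive profit could choose this entry, so $\rho_{j'}\ge\rho_j+\phi_j/2$. Summing, and using $\rho_j+\phi_j\le1$ at the last point, gives $\sum_j\phi_j\le2$.

Now round the shares by setting $\psi_M(v)=\frac1L\,|\{a\in[L]:\phi_M(v)>a/L\}|$. Then $\psi_M\le\phi_M\le\psi_M+1/L$. On the $KL$ given vectors, $\psi_M$ is determined by $KL^2$ comparisons of profit with fixed thresholds. By Sauer's lemma [28], the class induces at most $(KL^2+1)^d$ distinct functions $\psi$.

Select each $v^k$ uniformly and independently from its ray. Since $2^z\le1+z$ on $[0,1]$, each function $\psi$ satisfies
$$\mathbb E\big[2^{\sum_k\psi(v^k)}\big]\le(1+2/L)^K\le2^{3K/L}.$$
Sum this over the functions $\psi$. It follows that some selection has $2^{\sum_k\psi(v^k)}\le(KL^2+1)^d\,2^{3K/L}$ for all of them. Take logarithms and add the rounding error $K/L$. $\square$

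### 4.2 Cost functions with economies of scope

**Theorem 4.4.** *Suppose that $c$ has economies of scope.*

1. *Let $\mathcal M$ be a class of finite pseudo-dimension, or the class of menus with at most $\ell$ entries. For every $\epsilon>0$, there is a finitely supported product distribution on which the optimal profit is positive and every mechanism in $\mathcal M$ earns at most an $\epsilon$ fraction of it.*
2. *For every sufficiently small $\mu$, there is a finitely supported product distribution on which a mechanism with margin at least $\mu$ earns at least $\frac1{15}\ln(1/\mu)$ times as much as any deterministic mechanism.*

*Proof.* Let $S$ be an inclusion-minimal bundle with $\Delta:=\sum_{i\in S}c_i-c(S)>0$. It has at least two items, say items 1 and 2. For each $i\in S$, monotonicity and minimality give $c(S)\ge c(S\setminus\{i\})\ge\sum_{j\in S\setminus\{i\}}c_j$. Hence $\Delta\le c_i$.

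All vectors below lie in the box where $0\le v_i\le c_i$ for $i\in S$ and $v_i=0$ for $i\notin S$. In this box, a bundle $T$ that does not contain $S$ satisfies
$$v(T)\le\sum_{i\in T\cap S}c_i\le c(T\cap S)\le c(T).$$
So only supersets of $S$ can have positive surplus, and $W(v)=(v(S)-c(S))^+$.

*The rays.* Let $v^0_1=c_1-\Delta$, and let $v^0_i=c_i$ for the other items of $S$. For $k\in[K]$, the $k$-th ray has direction and scales
$$\sigma^k=2^ke_1-(2^k-1)e_2,\qquad t_{k,j}=\Delta\,2^{-K}\,4^{(k-1)L+j-KL}\quad(j\in[L]).$$
Since $2^kt_{k,j}\le\Delta$, these vectors lie in the box, and $W(v^0+t_{k,j}\sigma^k)=t_{k,j}$.

Select any one vector $v^k=v^0+t_k\sigma^k$ from each ray. Then $t_{k+1}\ge4t_k$, so the first coordinates are distinct, and so are the second coordinates. A grid point takes its first coordinate from some $v^k$ and its second from some $v^{k'}$. At that point,
$$v(S)-c(S)=2^kt_k-(2^{k'}-1)t_{k'},$$
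which is negative when $k'>k$. The function $h=k-k'$ therefore shows that the selected vectors are separated. Let $\mathcal D$ and $Z$ be given by Lemma 4.2.

*The lottery menu.* Entry $k$ allocates $\{2\}$ with probability $2^{-k-1}$ and $S$ otherwise. Its price is its expected cost plus $t_k/3$. At $v^{k'}$, the bundle $S$ has surplus $t_{k'}$ and the bundle $\{2\}$ has surplus $-(2^{k'}-1)t_{k'}$. So entry $k$ gives this buyer utility
$$t_{k'}\big(1-2^{k'-k-1}\big)-t_k/3 .$$
This equals $t_k/6$ when $k'=k$. It is negative when $k'>k$, because the first term is at most zero. It is negative when $k'<k$, because $t_{k'}\le t_k/4$. Each $v^k$ therefore buys entry $k$, and the menu earns at least $ZK/3$.

*Part 1.* If $\mathcal M$ has pseudo-dimension $d$, take $K=L^2$ and select the vectors by Lemma 4.3. Every mechanism in $\mathcal M$ then earns at most $Z(1+4L+d\log_2(L^4+1))$. This is a vanishing fraction of $ZL^2/3$ as $L\to\infty$.

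For menus of length $\ell$, take $L=1$. An entry with profit $f>0$ is bought by $v^k$ only if $t_k\ge f$. It therefore contributes at most $\sum_{k:t_k\ge f}f/t_k\le4/3$ to the sum of the shares. The menu earns at most $Z(1+4\ell/3)$, and we let $K\to\infty$.

*Part 2.* Take $L=1$. Under a deterministic mechanism, every $v^k$ that yields positive profit buys a superset of $S$. Each of these buyers values all such supersets equally, so they all pay the same price $P$. The profit from such a $v^k$ is at most $P-c(S)\le t_k$. As above, the shares sum to at most $4/3$, so the mechanism earns at most $7Z/3$. The lottery menu earns at least $K/7$ times as much.

Each entry of the lottery menu has profit at least $t_1/3\ge\Delta8^{-K}$ and price at most $c(S)+\Delta$. Its margin is thus at least $\mu$ when
$$K=\Big\lfloor\log_8\frac{\Delta}{(c(S)+\Delta)\mu}\Big\rfloor .$$
Since $7\ln8<15$, we have $K/7\ge\frac1{15}\ln(1/\mu)$ for all sufficiently small $\mu$. $\square$

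## 5 The profit-generalization tradeoff

We now combine our bounds with those of Balcan, Sandholm, and Vitercik [4]. They call a class *$(d,t)$-delineable* if it has $d$ real parameters and, for each $v$, some $t$ hyperplanes divide the parameter space into regions on which profit is linear. They prove that such a class has pseudo-dimension at most $D=9d\log(4dt)$. They also prove that, with probability $1-\delta$ over $N$ samples, every mechanism in the class has average profit within
$$120U\sqrt{D/N}+4U\sqrt{2\ln(4/\delta)/N}$$
of its expected profit. Here $U$ is the largest profit attainable on the support.

**Corollary 5.1.** *Let $\hat M$ be the cost-plus mechanism with the highest average profit on $N$ samples from a product distribution $\mathcal D$. With probability $1-\delta$, for every $\mu$ and every mechanism $M$ with margin at least $\mu$,*
$$\mathrm{profit}_{\mathcal D}(\hat M)\ge\frac{\mathrm{profit}_{\mathcal D}(M)}{34+4\ln(1/\mu)}-O\left(U\sqrt{\frac{m\log(2m)+\log(1/\delta)}{N}}\right).$$

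*Proof.* Proportional markups are $(1,4^m)$-delineable, because the cost of the purchased bundle changes only where two bundles of different cost are tied. Entry fees are $(1,1)$-delineable, with breakpoint $f=W(v)$. Single-item menus are $(m,\binom{m+1}2)$-delineable, with one hyperplane per pair of options. Apply the bound above to each family with failure probability $\delta/3$, and then apply Theorem 3.2. $\square$

In particular, the cost-plus class has finite pseudo-dimension. Theorems 3.6 and 4.4 therefore answer the question in the introduction: *a class of finite pseudo-dimension with a positive guarantee on all product distributions exists if and only if the cost has no economies of scope.*

Theorem 4.4 also shows that the factor $\log(1/\mu)$ is optimal among deterministic mechanisms. It remains optimal if the seller may use any class of bounded pseudo-dimension, including randomized mechanisms with infinite menus.

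**Theorem 5.2.** *Suppose there are four items and a fixed cost of one. For every $d$ there is a $\mu_0>0$ with the following property. For every $\mu\le\mu_0$ and every class $\mathcal M$ of pseudo-dimension at most $d$, there is a product distribution on which a lottery menu with margin at least $\mu$ earns at least $\frac1{100}\ln(1/\mu)$ times as much as any mechanism in $\mathcal M$.*

The proof is in Appendix B. The lotteries it uses allocate items independently, as those in [4] do.

## 6 Comparison with prior research

Ma and Simchi-Levi [23] proved that, under additive costs, the better of separate sales and cost plus an entry fee is a $5.2$-approximation. They also observed that an optimal mechanism may use items valued below cost to protect its more profitable entries. Our results show that this effect becomes unbounded exactly when there are economies of scope. Chen, Li, and Li [14] and Cai and Zhao [11] gave constant guarantees with several buyers, and the latter allow private costs and feasibility constraints. The costs in both papers are additive.

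The unbounded gaps of Briest et al. [9] and Hart and Nisan [20] need correlated values, and independence rules them out when costs are additive. Ours hold for independent values. Carbajal and Mu'alem [12] showed that finite menus can fail when a buyer has a private budget independent of his value, whereas our buyer has no budget. Lahr, Niemeyer, and Pycia [21] gave conditions on the cost under which exactly optimal menus are infinite. Our lower bounds rule out every constant-factor approximation.

Economies of scope make items complements in terms of net value. Eden et al. [18] studied complements given by independent nonnegative weights on sets of items, and their approximation factor is finite for every $m$. With two items and a fixed cost $C$, the net value has the independent weights $v_1-C$, $v_2-C$, and $C$. Example 3.1 thus shows that nonnegativity is essential to their theorem.

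## 7 Conclusion

We characterized the production costs under which a class of finite pseudo-dimension can approximate the optimal profit from a buyer with independent values. Any economy of scope, however small, makes the worst-case loss unbounded. Large losses require very thin margins, and cost-plus pricing has the best possible dependence on the margin, up to a constant factor, among classes of bounded pseudo-dimension.

Our upper bounds are for one additive buyer. One direction for future work is to extend Theorem 3.2 to subadditive values. Another is to allow several competing buyers, each of whom has his own delivery cost.

## Appendix A: Proofs from Section 3

*Proof of Lemma 3.3.* Let $r_i=\sup_{p>\theta_i}p\Pr[z_i\ge p]$ and $r=\sum_ir_i$. Then
$$p\Pr[z_i\ge p,\ i\in H]\le r_i\quad\text{for all }p\ge0. \tag{4}$$
For $p>\theta_i$ this is the definition of $r_i$. For $p\le\theta_i$, the left side is at most $\theta_i\Pr[z_i>\theta_i]$, which is the limit of $p'\Pr[z_i\ge p']$ as $p'\downarrow\theta_i$.

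We first bound $r$. Take any $p_i>\theta_i$, and use the single-item menu with prices $b_i+p_i$. If $z_i\ge p_i$ and no other item is in $H$, the buyer buys item $i$ and the profit is at least $\alpha p_i$. These events are disjoint, and by independence the $i$-th has probability at least $\frac12\Pr[z_i\ge p_i]$. No sale loses money, so $r\le2\,\mathrm{ITEM}/\alpha$.

Next, fix $i$ and $v_{-i}$. For $z\ge0$, let $x(z)$ be the probability of receiving item $i$ when $v_i=b_i+z$. The buyer's utility is convex and nonnegative in $z$, with subgradient $x(z)$. So $x$ is nondecreasing, and $u(v)\ge\int_0^{z_i}x(z)\,dz$ whenever $z_i\ge0$. Define
$$P_i(v)=z_i\,x(z_i)-\int_0^{z_i}x(z)\,dz\quad\text{if }i\in H,$$
and $P_i(v)=0$ otherwise. Let $p_y=\inf\{z\ge0:x(z)\ge y\}$. For $i\in H$, we have $P_i(v)=\int_0^{x(z_i)}p_y\,dy\ge0$, and $z_i\ge p_y$ throughout this range of integration. Applying (4) for each $y\in[0,1]$ with $p_y<\infty$ gives $\mathbb E[P_i\mid v_{-i}]\le r_i$.

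If $H=\emptyset$, set $Y=0$. Otherwise, let $i^*$ be the first item maximizing $z_i$ over $H$, and set
$$Y=\sum_iP_i+\sum_{j\in H\setminus\{i^*\}}z_j .$$
The required pointwise bound holds because $z_{i^*}x_{i^*}(v)-u(v)\le P_{i^*}(v)$.

An item $j\in H$ appears in the second sum only if some other $i\in H$ has $z_i\ge z_j$. Conditioning on $z_j$ and applying (4) shows that its expected contribution is at most $r\Pr[j\in H]$. Since $\prod_j(1-\Pr[j\in H])\ge1/2$, we have $\sum_j\Pr[j\in H]\le\ln2$. Therefore
$$\mathbb E[Y]\le(1+\ln2)\,r\le\frac7{2\alpha}\,\mathrm{ITEM}. \qquad\square$$

*Proof of Theorem 3.6.* For the upper bound, let $\tau\ge0$ be a median of $\max_i(v_i-c_i)^+$. By (2), $\tau\le2\,\mathrm{FEE}$. Apply Lemma 3.3 with $b_i=c_i$, $\theta_i=\tau$, and $\alpha=1$. Since $c(S)\ge\sum_{i\in S}c_i$ for all $S$,
$$\mathrm{profit}_M(v)\le\sum_iz_ix_i(v)-u(v)\le m\tau+Y(v).$$
Together with (1), this gives $\mathrm{profit}_M(v)\le\min\{W(v),m\tau\}+Y(v)$. By (2),
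$$\mathbb E[\min\{W,m\tau\}]\le\int_0^{2m\cdot\mathrm{FEE}}\min\{1,\mathrm{FEE}/s\}\,ds=(1+\ln(2m))\,\mathrm{FEE}.$$
Adding $\mathbb E[Y]\le3.5\,\mathrm{ITEM}$ proves the upper bound.

For the lower bound, let $K\ge2$, and for $k\in[K]$ set
$$t_k=4^k,\qquad a_k=t_K+t_k,\qquad B=\sum_ka_k,\qquad\eta=1/B .$$
The items in $A=[K]$ are the main items. Independently, main item $k$ is *active* with probability $\eta/t_k$. Its value is $B$ if it is active and $B-a_k$ otherwise. There are also $B(B-t_K)$ filler items, each with value $\eta$. Thus $m=2^{O(K)}$. The cost is
$$c(T)=\begin{cases}BK&\text{if }A\subseteq T,\\ B\,|T\cap A|+\eta\,(|T\setminus A|-1)^+&\text{otherwise.}\end{cases}$$
This cost is monotone, because the filler term is less than $B$. It has no economies of scope, because a main item alone costs $B$ and a filler item alone costs nothing.

The grand bundle has surplus $g=\sum_{k\text{ active}}a_k-t_K\le B$. This is negative if no item is active, and it equals $t_k$ if only item $k$ is active. Two or more items are active with probability at most $(\eta/3)^2$. So for every $s>0$,
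$$s\Pr[g\ge s]\le\sum_{k:t_k\ge s}\frac{s\eta}{t_k}+\frac{B\eta^2}{9}\le2\eta .$$

Consider a deterministic mechanism. A bundle that does not contain $A$ has surplus at most $\eta$, so such entries contribute at most $\eta$ in total. An entry $T\supseteq A$ with price $p$ gives utility $g-s$, where $s=p+\eta(m-|T|)-BK$, and its profit is at most $s$. All buyers who choose such an entry choose the same, smallest, value of $s$. The mechanism therefore earns at most $3\eta$.

Now let lottery $k$ allocate the grand bundle or $\{k\}$, each with probability $1/2$, at a price equal to its expected cost plus $t_k/3$. Suppose that only item $k$ is active, which has probability at least $\frac34\eta/t_k$. Then lottery $k$ has surplus $t_k/2$, and each lottery $j\ne k$ has surplus $(t_k-a_j)/2<0$. The buyer therefore buys lottery $k$. The menu earns at least $K\eta/4$, so the ratio is at least $K/12=\Omega(\log m)$. Other values of $m$ are obtained by adding worthless items that do not affect the cost. $\square$

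## Appendix B: Proofs from Section 5

*Proof of Theorem 5.2.* Here $W(v)=(v_1+v_2+v_3+v_4-1)^+$. Let $L=\lfloor(\log_8(1/\mu)-2)/3\rfloor$, so that $8^{-3L-2}\ge\mu$.

*The rays.* We index the rays by the triples $k\in\mathbb Z^3_{\ge0}$ with $k_1+k_2+k_3=L$. There are $K=\binom{L+2}{2}$ such triples. All rays start at $v^0=(0,0,0,1)$ and use the scales $t_j=8^{j-3L-2}$, for $j\in[L]$. The direction of ray $k$ is
$$\sigma^k_i=2^i\,8^{L+k_i}\quad(i=1,2,3),\qquad\sigma^k_4=1-\sigma^k_1-\sigma^k_2-\sigma^k_3 .$$
All values are nonnegative, because $t_L(\sigma_1^k+\sigma_2^k+\sigma_3^k)\le14/64$. Also $W(v^0+t_j\sigma^k)=t_j$. Select vectors $v^k=v^0+t_{j(k)}\sigma^k$ by Lemma 4.3.

*Separation.* Put $\eta=t_L$ and $A_k=v^k_1+v^k_2+v^k_3$. For $i\le3$,
$$v^k_i=\eta\,2^{\,i+3(k_i+j(k))}.$$
The exponent is congruent to $i$ modulo 3. So at any grid point, the binary expansion of the integer $(v_1+v_2+v_3)/\eta$ determines $v_1$, $v_2$, and $v_3$.

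In particular, $A_k$ determines the three numbers $k_i+j(k)$. Their sum is $L+3j(k)$, so $A_k$ determines $k$. The numbers $A_k$ are thus distinct multiples of $\eta$. Since $0<t_{j(k)}\le\eta$, the fourth coordinates $v^k_4=1-A_k+t_{j(k)}$ are also distinct.

At a grid point with $v_4=v^k_4$, define $h(v)=v_1+v_2+v_3-A_k$. Then $W(v)=(h(v)+t_{j(k)})^+$. If $h(v)<0$, then $h(v)\le-\eta$, so $W(v)=0$. If $h(v)=0$, then $v=v^k$. The selected vectors are therefore separated. Let $\mathcal D$ and $Z$ be given by Lemma 4.2.

*The lottery menu.* Entry $k$ allocates item 4 with certainty, and it allocates each item $i\le3$ independently with probability $1-1/(6\sigma^k_i)$. Its price is $1+t_{j(k)}/3$. Its surplus at $v^{k'}$ is
$$t_{j(k')}\Big(1-\frac16\sum_{i=1}^38^{\,k'_i-k_i}\Big).$$
This equals $t_{j(k)}/2$ when $k'=k$. Otherwise $k'_i>k_i$ for some $i$, and the surplus is negative. So each $v^k$ buys entry $k$, and the menu earns at least $ZK/3$. Every entry has profit at least $t_1/3$ and price at most two, so the margin is at least $t_1/6\ge\mu$.

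*The ratio.* We have $K/L\ge L/2$ and $\log_2(KL^2+1)=O(\log L)$. So once $\mu$ is small enough in terms of $d$,
$$1+d\log_2(KL^2+1)\le K/L .$$
By Lemmas 4.2 and 4.3, every mechanism in $\mathcal M$ then earns at most $5ZK/L$. The lottery menu earns at least $L/15$ times as much. Since $45\ln8<100$, we have $L/15\ge\frac1{100}\ln(1/\mu)$ for all sufficiently small $\mu$. $\square$
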